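# When Prediction Collapses the Discriminator: A Phase Transition That Small Learning Rates Do Not Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction step of Yadav et al. turns a bilinear game into a damped oscillator. We ask whether this damping survives when the discriminator of the same game is a two-layer network, and we solve the simplest such model. There is a sharp phase transition, located at the root of an explicit equation in elliptic integrals. Below it, training converges linearly. Above it, the discriminator's weights collapse to zero, the discriminator acts only in rare bursts, and the generator's error decays like $k^{-5/13}$. Without prediction the linear phase disappears and the rate is $k^{-1/5}$. The phase is set by the initial weights and the ratio of the learning rates, so shrinking both rates does not help. Collapse does not occur for extragradient, or when the discriminator also predicts its own weights, which costs no extra gradient.

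## 1 Introduction

Adversarial training tends to oscillate. Yadav et al. (2018) proposed to damp the oscillation by training the discriminator against an extrapolation of the generator's weights. They explain the effect on a bilinear loss, where plain alternating updates behave like an undamped oscillator and prediction adds friction. They then argue, by Taylor expansion at the saddle point, that this describes the asymptotic behavior on any smooth problem where the method converges.

In a network, the coupling between the players is not a fixed matrix. It depends on the discriminator's weights, and finite steps slowly change it. Both this drift and the friction are of second order in the learning rates, so neither becomes negligible when the rates are small. This suggests a question: *does prediction stop the oscillation before the oscillation wears out the discriminator?*

In this paper, we answer the question for a two-layer linear discriminator. We find the exact threshold between the two outcomes, the size of the discriminator that survives below it, and the exact convergence exponent above it. Finally, we show that a one-line change to the method removes the collapsed phase. All theorems concern the discrete iteration over infinite time, with exact gradients and small constant learning rates.

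## 2 Model and Method

Let the data be a point $g^\star\in\mathbb R$, and let the generator output $g^\star-u$. The discriminator is a linear network $D(z)=\sum_{j=1}^m a_jb_jz$ of any width, with weights $v=(a,b)$. The Wasserstein loss $D(g^\star)-D(g^\star-u)$ gives

$$\min_u\max_v\ \mathcal L(u,v)=u\,\langle a,b\rangle. \tag{1}$$

The saddle points form the cone $\{u=0,\ \langle a,b\rangle=0\}$. At each of them except the origin, the quadratic approximation of (1) is a nonzero bilinear game.

> **Prediction method with horizon $\theta\ge0$**
>
> $$\begin{aligned}u_{k+1}&=u_k-\alpha\,\mathcal L'_u(u_k,v_k),\\ \bar u_{k+1}&=u_{k+1}+\theta\,(u_{k+1}-u_k),\\ v_{k+1}&=v_k+\beta\,\mathcal L'_v(\bar u_{k+1},v_k).\end{aligned}\tag{2}$$

Yadav et al. use $\theta=1$, and $\theta=0$ is plain alternating descent-ascent. We track an *energy* $H$, a *discriminator scale* $d$, and their ratio:

$$H=\beta^2u^2+\tfrac{\alpha\beta}2\|v\|^2,\qquad d=\tfrac{\alpha\beta}2\|a+b\|\,\|a-b\|,\qquad \rho=\frac Hd=\frac{2(\beta/\alpha)u^2+\|v\|^2}{\|a+b\|\,\|a-b\|}.$$

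We assume throughout that $a_0\ne\pm b_0$, so $d_0>0$. Then $\rho\ge1$, with equality exactly at saddle points. Multiplying both learning rates by $h$ multiplies $H_0$ by $h^2$ and leaves $\rho_0$ unchanged. Thus $H_0$ is small whenever the learning rates are.

## 3 Background

### 3.1 Prediction on bilinear and convex problems

The extrapolation in (2) comes from the primal-dual method of Chambolle and Pock (2011). Lee et al. (2024) determine the exact stability region, on bilinear losses, of a family containing (2). Every $\theta>0$ gives linear convergence with small steps, as does extragradient (Korpelevich, 1976). Guarantees for related alternating methods now cover smooth convex-concave losses (Shugart et al., 2026). They do not apply to (1), which is not concave in $v$.

### 3.2 Games played through networks

Problem (1) is the Dirac-GAN of Mescheder et al. (2018), with Wasserstein loss and one more layer. It is also a hidden bilinear game in the sense of Flokas et al. (2019). They show that the continuous-time dynamics of such games with scalar outputs conserve an energy and are periodic from safe initializations. Sakos et al. (2023) obtain convergence in hidden games by preconditioning, assuming that the networks' Jacobians stay nondegenerate. Our question is whether training itself preserves that nondegeneracy.

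The closest work is that of Rosca et al. (2021), which builds on Barrett and Dherin (2021). They derive modified equations for simultaneous and alternating updates, and separate the drift into self terms and interaction terms. These are the two effects that compete here. Their equations have a one-step error bound and are used for local stability analysis. We determine the global outcome of the competition.

Gradient flow conserves the imbalance between layers (Du et al., 2018), and finite steps break such conservation laws (Kunin et al., 2021). The shrinkage factor in (4) below is known from minimization with diagonal networks (Even et al., 2023), where its total effect vanishes with the step size. In the game, it does not. Part of our proof uses classical averaging (Sanders et al., 2007). The collapsed phase needs a separate argument, because the period there becomes unbounded.

## 4 Interpretations of the Collapse

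We first describe the mechanism informally, then through an oscillator, and then state the theorems.

### 4.1 An intuitive picture

An ascent step multiplies $a+b$ by $1+\beta\bar u$ and $a-b$ by $1-\beta\bar u$. As $u$ oscillates, the first-order changes cancel, but the product of the two factors is less than one whenever $\bar u\ne0$. So the discriminator shrinks at a relative rate set by the generator's error.

The friction supplied by prediction is proportional to $\|v\|^2$. A large discriminator stops the oscillation and survives. A small one provides little friction, keeps shrinking, and so provides less still.

### 4.2 A dynamical perspective

Put
$$x=\beta u,\qquad y=\alpha\beta\langle a,b\rangle,\qquad s=\tfrac{\alpha\beta}2\|v\|^2,\qquad w=x-(1+\theta)y .$$
Then $H=x^2+s$ and $s^2=y^2+d^2$. Writing $+$ for the next iterate, (2) gives

$$x^+=x-y,\qquad (s\pm y)^+=(1\pm w)^2(s\pm y). \tag{3}$$

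Consequently, for $|w|<1$,

$$d^+=(1-w^2)\,d,\qquad H^+-H=-(1+2\theta)y^2+w^2s. \tag{4}$$

To leading order, (3) is the system $\dot x=-y$, $\dot y=2xs$, $\dot s=2xy$. It conserves $H$ and $d$, and $x$ follows the Duffing oscillator $\ddot x=-2x(H-x^2)$. Let $r(\rho)$ be the average of $s/H$ over a period, weighted by $x^2$. Appendix A shows that

$$r(\rho)=\frac{\mathbf E(\mu)-\mathbf K(\mu)/\rho}{3\,(\mathbf K(\mu)-\mathbf E(\mu))},\qquad \mu=\frac{\rho-1}{\rho+1}, \tag{5}$$

where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals with parameter $\mu$. The function $r$ decreases strictly from $r(1)=1$ to $0$.

Set $\kappa=1+4\theta$. Averaging (4) shows that, to leading order, one period changes $\log\rho$ by a positive multiple of $1-\kappa r(\rho)$. The threshold $\rho_\star=\rho_\star(\theta)$ is therefore the unique solution of

$$r(\rho_\star)=\frac1{1+4\theta}. \tag{6}$$

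We have $\rho_\star(0)=1$, and evaluating (5) gives $\rho_\star(1)\approx25.6$. As $\theta\to\infty$, $\rho_\star\sim\frac18e^{8(1+\theta)/3}$. A longer horizon raises the threshold exponentially, but no fixed horizon removes it.

### 4.3 Rigorous statements

The proofs of the following results are in the appendix.

**Theorem 1 (phase transition).** *Fix $\theta\ge0$ and $\delta>0$. There are $\bar\varepsilon,c,C>0$, depending only on $\theta$ and $\delta$, such that the following holds for (2) whenever $H_0\le\bar\varepsilon^2$.*

*(a) If $\rho_0\le\rho_\star-\delta$, then $\beta|u_k|\le C\sqrt{H_0}\,e^{-cH_0k}$, and $v_k\to v_\infty\ne0$, where*
$$\|v_\infty\|^2=\|a_0+b_0\|\,\|a_0-b_0\|\,\exp\left(-\int_1^{\rho_0}\frac{d\rho}{\rho\,(\kappa r(\rho)-1)}+O\big(\sqrt{H_0}\big)\right).$$

*(b) If $\rho_0\ge\rho_\star+\delta$, then $(u_k,v_k)\to(0,0)$ and $\rho_k\to\infty$.*

*In both cases $\sup_kH_k\le H_0(1+C\sqrt{H_0})$.*

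Even in case (a), the discriminator scale shrinks by a factor that persists as the learning rates tend to zero. In case (b), an open set of initializations converges to the only saddle point at which the bilinear approximation vanishes. The next theorem gives the rate.

**Theorem 2 (the collapsed phase).** *In case (b), let*
$$\gamma=\frac{1+4\theta}{5+8\theta}.$$
*There are $C_1,C_2>0$, depending on the trajectory, such that*
$$\Big(u_k^2+\tfrac\alpha{2\beta}\|v_k\|^2\Big)^{1/2}\sim C_1k^{-\gamma},\qquad \log d_k\sim-C_2k^{1-2\gamma}.$$
*As $k\to\infty$ outside a set of density zero,*
$$|u_k|\sim C_1k^{-\gamma},\qquad \|v_k\|=\exp\big(-k^{1-2\gamma+o(1)}\big).$$
*The maximum of $|u|$ between its $n$-th and $(n+1)$-st sign changes is asymptotic to $3/(\kappa\beta n)$.*

For $\theta=1$, the error at a typical step is of order $k^{-5/13}$, while the discriminator has norm $\exp(-k^{3/13+o(1)})$. Both gradients are then far smaller than the error, so a test based on gradient norms would report convergence much too early. For $\theta=0$, every initialization with $\rho_0>1$ collapses once the learning rates are small, and $\gamma=1/5$.

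The remaining trajectories lie between the two phases.

**Proposition 1 (critical trajectories).** *Let $\theta>0$, and let $H_0$ be small enough in terms of $\theta$. Every trajectory either converges linearly to a saddle point with $v\ne0$, or obeys the conclusions of Theorem 2, or has $\rho_k\to\rho_\star$ with $kH_k$ tending to a positive constant. All three cases occur.*

## 5 Examples and a Repair

### 5.1 Other networks

**Zero output layer.** If $a_0=0$, then $\rho_0=1+2(\beta/\alpha)u_0^2/\|b_0\|^2$. With $\theta=1$ and small learning rates, the transition is at
$$\frac\beta\alpha\cdot\frac{u_0^2}{\|b_0\|^2}=\frac{\rho_\star-1}2\approx12.3 .$$
Collapse is thus caused by a small initial discriminator, or by giving the discriminator too *large* a relative learning rate.

**ReLU discriminators.** Take $D(z)=\sum_ja_j\max(b_jz,0)$, with $a_0=0$ and all entries of $b_0$ nonzero, at least one of them positive. While the data and the generated points are positive, units with $b_j<0$ are frozen and the other units obey (3). Their $b_j\pm a_j$ are multiplied by positive numbers, so they stay active. By the last claim of Theorem 1, the generated and predicted points stay positive if $g^\star>\sqrt{H_0}/\beta$ and the learning rates are small. Theorems 1 and 2 then hold for the active units.

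**Higher dimensions.** Take $\mathcal L=a^TWu$ with $u\in\mathbb R^n$, $a_0=0$, and $W_0^TW_0$ a positive multiple of the identity. Let $\hat u=u_0/\|u_0\|$ and $b=W\hat u$. By induction, $u$ stays parallel to $\hat u$, the vectors $a,b$ stay parallel to $W_0\hat u$, and $W$ is unchanged on $\hat u^\perp$. The dynamics reduce exactly to (1). In the collapsed phase, the limit of $W$ loses rank in the direction of the generator's error.

### 5.2 Letting the discriminator predict itself

The shrinkage arises because the discriminator's gradient is taken at its own current weights. Keep $\theta=1$, and replace the last line of (2) by

$$v_{k+1}=v_k+\beta\,\mathcal L'_v(\bar u_{k+1},\,2v_k-v_{k-1}),\qquad v_{-1}=v_0. \tag{7}$$

This applies the reflected step of Malitsky (2015) to the discriminator. On a bilinear loss, $\mathcal L'_v$ does not depend on $v$, so (7) and (2) produce identical iterates. On (1) they behave differently.

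**Theorem 3 (no collapse).** *Fix $\beta/\alpha$ and any initialization with $d_0>0$. For all sufficiently small learning rates, both method (7) and extragradient converge linearly on (1) to a saddle point with*
$$\|v_\infty\|^2=\|a_0+b_0\|\,\|a_0-b_0\|\,\exp\left(\int_1^{\rho_0}\frac{d\rho}{\rho\,(3r(\rho)+1)}+O\big(\sqrt{H_0}\big)\right).$$

## 6 Conclusion

With a two-layer discriminator, prediction creates a region of linear convergence that plain alternating updates lack. That region has an exact boundary in the limit of small learning rates. Beyond it, the discriminator collapses and convergence follows a power law. No bilinear test can detect this, since (2) and (7) agree on every bilinear loss. We have not treated stochastic gradients, adaptive optimizers or deeper networks, and we do not claim that the exponents carry over to them.

## References

- D. Barrett and B. Dherin. Implicit gradient regularization. *ICLR*, 2021.
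- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: Implicit bias, large stepsizes and edge of stability. *NeurIPS*, 2023.
- L. Flokas, E. V. Vlatakis-Gkaragkounis and G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. arXiv:1910.13010, 2019.
- G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
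- J. Lee, H. Cho and C. Yun. Fundamental benefit of alternating updates in minimax optimization. arXiv:2402.10475, 2024.
- Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.*, 2015.
- L. Mescheder, A. Geiger and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.
- M. Rosca, Y. Wu, B. Dherin and D. Barrett. Discretization drift in two-player games. *ICML*, 2021.
- I. Sakos, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023.
- J. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.
- H. Shugart, S. Wang and J. Altschuler. Negative momentum for convex-concave optimization. arXiv:2604.17145, 2026.
- A. Yadav, S. Shah, Z. Xu, D. Jacobs and T. Goldstein. Stabilizing adversarial nets with prediction methods. *ICLR*, 2018. arXiv:1705.07364.

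# Appendix

## A Derivation of the averaged oscillator

Write $\varepsilon=\sqrt H$ and $A=\sqrt{1-1/\rho}$, and let $\Delta$ denote the change in one step. Since $d\le s\le H$,

$$|x|\le\varepsilon A,\qquad |y|\le\sqrt2\,\varepsilon^2A,\qquad s\le\varepsilon^2. \tag{8}$$

A state with $\rho=1$ is a fixed point, so we assume $\rho_0>1$. Freeze $\varepsilon$ and $A$ at their initial values and put
$$X=\frac{x}{\varepsilon A},\qquad Y=\frac{y}{\varepsilon^2A},\qquad S=\frac{s}{\varepsilon^2},\qquad t=\varepsilon k.$$
The leading-order system becomes

$$\dot X=-Y,\qquad \dot Y=2XS,\qquad \dot S=2A^2XY. \tag{9}$$

**Lemma 1.** *The solution of (9) from the rescaled state is periodic. Its period $T$ and the integral $I=\int_0^TX^2\,dt$ are smooth positive functions of $\rho\in[1,\infty)$, and*
$$\int_0^TX^2S\,dt=rI,\qquad \int_0^TY^2\,dt=2rI,$$
*with $r$ as in (5). The function $r$ is smooth and strictly decreasing, with $r(1)=1$ and $r(\infty)=0$.*

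*Proof.* The system conserves $A^2X^2+S=1$ and $S^2-A^2Y^2=(1-A^2)^2$. Eliminating $S$ gives
$$\dot X^2=(2-A^2)(1-X^2)(1-\mu X^2),\qquad \mu=\frac{A^2}{2-A^2}=\frac{\rho-1}{\rho+1}.$$
So $X$ oscillates between the simple turning points $\pm1$. Define
$$m_j=\int_0^1\frac{X^j\,dX}{\sqrt{(1-X^2)(1-\mu X^2)}}.$$
Then $T=4m_0/\sqrt{2-A^2}$, $I=4m_2/\sqrt{2-A^2}$, and the weighted average of $S$ is $r=1-A^2m_4/m_2$. The standard values
$$m_2=\frac{\mathbf K-\mathbf E}\mu,\qquad m_4=\frac{(2+\mu)\mathbf K-2(1+\mu)\mathbf E}{3\mu^2}$$
give (5). Integrating $\frac d{dt}(XY)=-Y^2+2X^2S$ over a period gives the formula for $\int Y^2$.

The ratio $m_4/m_2$ is the mean of $X^2$ under the density proportional to the integrand of $m_2$. Its derivative in $\mu$ is the covariance of $X^2$ with $X^2/(2-2\mu X^2)$. This is positive because both functions increase on $[0,1]$. Since $A$ and $\mu$ increase with $\rho$, the function $r$ strictly decreases.

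Finally, as $\rho\to\infty$ we have $\mathbf K=\frac12\log(8\rho)+O(\rho^{-1}\log\rho)$ and $\mathbf E=1+O(\rho^{-1}\log\rho)$. Hence $1/r=\frac32\log(8\rho)-3+o(1)$. This gives $r(\infty)=0$, and also the asymptotic formula for $\rho_\star$. ∎

To treat all our methods together, say that an iteration has *type* $(\sigma,\kappa)$ if, as long as $\varepsilon$ has remained sufficiently small, its steps satisfy

$$\Delta x=-y+O(\varepsilon^3A),\qquad \Delta y=2xs+O(\varepsilon^4A),\qquad \Delta s=2xy+O(\varepsilon^4A^2), \tag{10}$$

$$\Delta\log d=-\sigma x^2+O(\varepsilon^3A^2),\qquad \Delta H=-c_1y^2+c_2x^2s+O(\varepsilon^5A^2), \tag{11}$$

with $2c_1-c_2=\kappa$, and multiply $a\pm b$ by scalars $1+O(\varepsilon A)$. Here $\varepsilon$ and $A$ take their current values. By (3), (4) and (8), method (2) has type $(1,1+4\theta)$.

**Lemma 2 (one period).** *Fix $M$ and an iteration of type $(\sigma,\kappa)$. Start at a state with $1<\rho\le M$ and $\varepsilon$ sufficiently small, and let $N=\lceil T(\rho)/\varepsilon\rceil$. Then*

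$$\begin{aligned}\log(d_N/d_0)&=-\varepsilon A^2I\,\big(\sigma+O(\varepsilon)\big),\\ \log(H_N/H_0)&=-\varepsilon A^2I\,\big(\kappa r+O(\varepsilon)\big),\\ \log(\rho_N/\rho_0)&=\varepsilon A^2I\,\big(\sigma-\kappa r+O(\varepsilon)\big).\end{aligned}\tag{12}$$

*At intermediate steps, all three logarithms are $O(\varepsilon A^2)$. The constants depend only on $M$ and the iteration.*

*Proof.* By (8) and (11), one step changes $\log H$ and $\log d$ by $O(\varepsilon_k^2A_k^2)$. Also $|\Delta(A^2)|\le|\Delta\log\rho|$. Thus $\varepsilon_k$ and $A_k$ change by factors $1+O(\varepsilon_k^2)$ per step, and by factors $1+O(\varepsilon)$ during $N=O(1/\varepsilon)$ steps. This proves the claim about intermediate steps. With (8), it also shows that $(X_k,Y_k,S_k)$ stays bounded.

By (10), these variables follow Euler's method for (9), with step $\varepsilon$ and local error $O(\varepsilon^2)$. The vector field is Lipschitz on bounded sets, uniformly in $A\in[0,1]$. By Gronwall's inequality they stay within $O(\varepsilon)$ of the solution of (9). Lemma 1 now gives
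$$\sum x_k^2=\varepsilon A^2(I+O(\varepsilon)),\qquad \sum x_k^2s_k=\varepsilon^3A^2(rI+O(\varepsilon)),\qquad \sum y_k^2=\varepsilon^3A^2(2rI+O(\varepsilon)).$$
Sum (11), and use that $I$ is bounded below on $[1,M]$. ∎

We call the $N$ steps of Lemma 2 a *block*.

## B Proofs of Theorems 1 and 2

Lemma 3 treats the linear phase, and Lemma 4 treats one burst in the collapsed phase.

**Lemma 3.** *Consider an iteration of type $(\sigma,\kappa)$ with $\kappa>0$ and $\kappa r(M)>\sigma$. If $\rho_0\le M$ and $\varepsilon_0$ is sufficiently small, then $H_k\le H_0(1+C\varepsilon_0)$ and $A_k\le Ce^{-c\varepsilon_0^2k}$. The iterates converge linearly to a saddle point, and*
$$\log\frac{d_\infty}{d_0}=-\int_1^{\rho_0}\frac{\sigma\,d\rho}{\rho\,(\kappa r(\rho)-\sigma)}+O(\varepsilon_0).$$

*Proof.* By (12), each block decreases $H$ and decreases $\log\rho$ by at least $c\varepsilon A^2$. So Lemma 2 applies to all successive blocks, and the bound on $H_k$ follows.

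In each block, the decrease of $\log H$ is at most $C$ times that of $\log\rho$. The latter decreases by at most $\log M$ in total, so $\varepsilon\ge c\varepsilon_0$ throughout. Since $M^{-1}\log\rho\le A^2\le\log\rho$, each block multiplies $\log\rho$ by at most $1-c\varepsilon_0$. A block has at most $C/\varepsilon_0$ steps, which gives the bound on $A_k$. It follows that $x_k$ and $y_k$ tend to zero geometrically, and that $a_k\pm b_k$ converge geometrically.

By (12), the changes of $\log d$ and of $\log\rho$ over a block have ratio $\sigma/(\kappa r-\sigma)+O(\varepsilon_0)$. Summing over blocks gives a Riemann sum in $\log\rho$ with mesh $O(\varepsilon_0)$, which proves the formula. ∎

For large $\rho$ we work directly with method (2). Define $\tau$ by $y=d\sinh\tau$, so that $s=d\cosh\tau$. By (3),

$$\Delta\tau=\log\frac{1+w}{1-w}=2x+O\big(|y|+H|x|\big). \tag{13}$$

Call a state *quiet* if $|\tau|\le1$ and $xy\ge0$. At a quiet state, $x^2=H(1-O(1/\rho))$. The symmetry $(u,a)\mapsto(-u,-a)$ reverses the signs of $x$ and $y$, so it suffices to treat $y_0\ge0$.

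**Lemma 4 (one burst).** *There are $M_1$ and $\varepsilon_*$ with the following property. Suppose $\rho_0\ge M_1$, $\varepsilon:=\sqrt{H_0}\le\varepsilon_*$ and $y_0\ge0$. Put $\ell=\log\rho_0$ and $\omega=\varepsilon+1/\ell$, and let $N$ be the first index with $y_N<0$.*

*(i) $N$ is finite, the state at time $N$ is quiet, and $H_k=\varepsilon^2(1+O(\varepsilon))$ for $k\le N$.*

*(ii) If the initial state is quiet and $x_0>0$, then*
$$H_N-H_0=-\tfrac23\kappa\varepsilon^3(1+O(\omega)),\qquad \log\rho_N-\ell=\varepsilon\ell\,(1+O(\omega)),\qquad N=\frac\ell\varepsilon(1+O(\omega)).$$
*Moreover, for each $t\ge1$, at most $Ct/\varepsilon$ indices $k<N$ have $s_k\ge\varepsilon^2e^{-t}$.*

*All constants depend only on $\theta$.*

*Proof.* **Step 1: a priori bounds.** Let $n\le N$ be a finite index such that $\varepsilon^2/2\le H_k\le2\varepsilon^2$ for all $k\le n$. Sums run over $k<n$. On this range $x$ and $d$ are nonincreasing, so

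$$\sum y_k=x_0-x_n\le3\varepsilon,\qquad 0\le s_k-y_k\le d_k\le\varepsilon^2e^{-\ell}. \tag{14}$$

Put $V=\sum|x_k|$. Then $\sum w_k^2\le C\varepsilon(V+1)$. By (4), for $k\le n$,

$$\log\rho_k=\ell+O(1+\varepsilon V). \tag{15}$$

Also $|\tau_k|\le\log(2\rho_k)$, because $\cosh\tau\le\rho$. The indices with $x_k>0$ form an interval, as do those with $x_k\le0$. Summing (13) over each interval gives $V\le C(\ell+\varepsilon V)$. Hence $V\le C\ell$.

Next, by (14),
$$1=\frac{x_k^2+s_k}{H_k}\le\frac{2|x_k|}\varepsilon+\frac{2y_k}{\varepsilon^2}+2e^{-\ell}.$$
Summing gives $n\le C\ell/\varepsilon$. Using (14) again,

$$\sum(s_k-y_k)\le C\varepsilon\ell e^{-\ell}\le C\varepsilon/\ell,\qquad \sum s_k\le C\varepsilon. \tag{16}$$

By (4), $|\Delta H_k|\le C\varepsilon^2s_k$, so $|H_n-\varepsilon^2|\le C\varepsilon^3$. One more step changes $H$ by $O(\varepsilon^4)$. So if $n<N$, the assumption on $n$ also holds for $n+1$. The bound on $n$ now shows that $N$ is finite, and all these estimates hold with $n=N$.

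Since $\tau_{N-1}\ge0>\tau_N$, we have $|\tau_N|\le C\varepsilon$ and $w_{N-1}<0$. The first fact gives $|x_N|\ge\varepsilon/2$. The second, with $x_N=w_{N-1}+O(\varepsilon^2)$, then gives $x_N<0$. This proves (i).

**Step 2: energy loss.** Now let the initial state be quiet with $x_0>0$. Both $x_0$ and $-x_N$ equal $\varepsilon(1+O(\omega))$. Since $y_k=x_k-x_{k+1}\le2\varepsilon^2$, a Riemann sum gives
$$\sum x_k^2y_k=\tfrac13(x_0^3-x_N^3)+O(\varepsilon^4)=\tfrac23\varepsilon^3(1+O(\omega)).$$
Write $y=H-x^2-(s-y)$ and $w^2=x^2+O(\varepsilon y)$. Together with (16), these give
$$\sum y_k^2=\tfrac43\varepsilon^3(1+O(\omega)),\qquad \sum w_k^2s_k=\tfrac23\varepsilon^3(1+O(\omega)).$$
Substituting in (4) proves the formula for $H_N-H_0$.

**Step 3: duration and shrinkage.** Let $j$ be the first index with $x_j\le0$. Then $|x_j|\le2\varepsilon^2$, so $j<N$ and $\rho_j/2\le\cosh\tau_j\le\rho_j$. By (15), $\tau_j=\ell(1+O(\omega))$. Sum (13) over $[0,j)$ and subtract the sum over $[j,N)$:
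$$2\tau_j-\tau_0-\tau_N=2V+O(\varepsilon+\varepsilon^2V).$$
Thus $V=\ell(1+O(\omega))$. Since $1-s/H\le|x|/\sqrt H\le1$, (16) gives
$$N=\sum\frac{|x_k|}{\sqrt{H_k}}+O(1/\varepsilon)=\frac\ell\varepsilon(1+O(\omega)).$$
Therefore $\sum w_k^2=\sum(H_k-s_k)+O(\varepsilon^2)=\varepsilon\ell(1+O(\omega))$, and
$$\log\rho_N-\ell=\log(H_N/H_0)-\sum\log(1-w_k^2)=\varepsilon\ell\,(1+O(\omega)).$$

**Step 4: the burst is short.** Indices with $|x_k|<\varepsilon/2$ have $s_k\ge\varepsilon^2/2$. By (16), there are $O(1/\varepsilon)$ of them. The other indices form two intervals. On the first, each step multiplies $s+y$ by at least $e^{\varepsilon/2}$. On the second, the factor is at most $e^{-\varepsilon/2}$. Since $s\le s+y\le4\varepsilon^2$, each interval contains $O(t/\varepsilon)$ indices with $s_k\ge\varepsilon^2e^{-t}$. ∎

Increase $M_1$ and decrease $\varepsilon_*$ so that each $O(\omega)$ term in (ii) has modulus at most $1/2$. We can now prove the two theorems.

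*Proof of Theorems 1 and 2.* Part (a) of Theorem 1 is Lemma 3 with $\sigma=1$ and $M=\rho_\star-\delta$. The formula for $\|v_\infty\|$ follows because $y_\infty=0$ implies $s_\infty=d_\infty$.

Now suppose $\rho_0\ge\rho_\star+\delta$. While $\rho\le2M_1$, (12) shows that each block decreases $H$ and increases $\log\rho$ by at least $c\varepsilon$. The decrease of $\log H$ is at most $C$ times that increase, so $\varepsilon$ stays bounded below during this stage. Hence $\rho>2M_1$ after finitely many blocks. Lemma 4(i) then gives a quiet state with $\rho\ge M_1$ and $\varepsilon\le\varepsilon_*$, provided $\bar\varepsilon$ is small.

From this state on, each burst decreases $H$ and increases $\rho$, so Lemma 4(ii) applies indefinitely. This also proves the bound on $\sup_kH_k$. Let $k_n$ be the successive endpoints of the bursts, and now write $\varepsilon_n,\ell_n,\omega_n$ for the values at time $k_n$. Then

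$$\frac1{\varepsilon_{n+1}}-\frac1{\varepsilon_n}=\frac\kappa3(1+O(\omega_n)),\qquad \log\frac{\ell_{n+1}}{\ell_n}=\varepsilon_n(1+O(\omega_n)),\qquad k_{n+1}-k_n=\frac{\ell_n}{\varepsilon_n}(1+O(\omega_n)).$$

In what follows, constants may depend on the trajectory. The first relation gives $\varepsilon_n\asymp1/n$. The second then gives $\ell_n\ge cn^{p}$ for some $p\in(0,1)$, so $\omega_n=O(n^{-p})$. Returning to the first relation,
$$\varepsilon_n=\frac3{\kappa n}+O(n^{-1-p}).$$
The errors in the second relation are now summable. Thus, for some $B,B'>0$,
$$\ell_n\sim Bn^{3/\kappa},\qquad k_n\sim B'n^{2+3/\kappa}=B'n^{1/\gamma}.$$

Within a burst, $H$ changes by a factor $1+o(1)$ and $d$ is monotone. Also $k_{n+1}/k_n\to1$ and $3\gamma/\kappa=1-2\gamma$. Hence $\sqrt{H_k}\sim\beta C_1k^{-\gamma}$ and $-\log d_k\sim\log\rho_k\sim C_2k^{1-2\gamma}$. This proves Theorem 1(b) and the first claim of Theorem 2.

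For the second claim, put $t_n=\ell_n/\log\ell_n$, and discard the indices of the $n$-th burst with $s_k\ge\varepsilon_n^2e^{-t_n}$. By Lemma 4(ii), they form a fraction $O(1/\log\ell_n)$ of that burst, so the discarded set has density zero. At all other indices, $d_k\le s_k<\varepsilon_n^2e^{-t_n}$. This gives both $x_k^2\sim H_k$ and the estimate for $\|v_k\|$.

Finally, $x$ is monotone within each burst and changes sign exactly once, and $|x_{k_n}|\sim\varepsilon_n\sim3/(\kappa n)$. This gives the last claim. ∎

## C Proof of Proposition 1

Take $\delta=(\rho_\star-1)/2$, and let $\bar\varepsilon$ be as in Theorem 1. Decrease $\bar\varepsilon$ so that every block starting at $\rho\le\rho_\star+\delta$ decreases $H$. Among initial states with $H_0<\bar\varepsilon^2$, let $U_-$ consist of those with some iterate satisfying $H<\bar\varepsilon^2$ and $\rho<\rho_\star-\delta$. Define $U_+$ in the same way with $\rho>\rho_\star+\delta$. Theorems 1 and 2, applied from that iterate, give the first two behaviors.

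The sets $U_\pm$ are open and disjoint. Fix a small $v_0\ne0$ with $a_0=0$, and vary $u_0$ so that $\rho_0$ runs from $1$ to $2\rho_\star$. This segment meets both sets, so by connectedness it contains a point in neither.

For any trajectory in neither set, every block starts with $|\rho-\rho_\star|\le\delta$ and lowers $\log H$ by at least $c\varepsilon$. So $H_k\to0$. Theorem 1, applied to late iterates with arbitrarily small $\delta$, forces $\rho_k\to\rho_\star$. By (12), the increase of $1/H$ over a block, divided by its length, tends to the value of $\kappa rA^2I/T$ at $\rho_\star$. This value is positive, and $1/(kH_k)$ converges to it. ∎

## D Proof of Theorem 3

We show that both methods have type $(-1,3)$. Then $\kappa r-\sigma=3r+1>0$ for every $\rho$, and Lemma 3 with $M=2\rho_0$ proves the theorem.

Suppose that a step multiplies $a\pm b$ by scalars

$$\lambda^\pm=1\pm z+x^2+O(\varepsilon^3A^2),\qquad\text{where } z=x+O(\varepsilon^2A). \tag{17}$$

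From $(s\pm y)^+=(\lambda^\pm)^2(s\pm y)$ and $d^+=\lambda^+\lambda^-d$, we obtain

$$\Delta s=2zy+3x^2s+O(\varepsilon^5A^2),\qquad \Delta y=2xs+O(\varepsilon^4A),\qquad \Delta\log d=x^2+O(\varepsilon^3A^2). \tag{18}$$

So $\sigma=-1$. It remains to verify (17) and to compute $\Delta x$ and $\Delta H$.

**Extragradient.** This method takes a simultaneous trial step with rates $\alpha,\beta$, then steps from the original point using the gradients at the trial point. Thus
$$\lambda^\pm=1\pm(x-y)(1\pm x),\qquad \Delta x=-(1+x^2)y-2xs.$$
So (17) holds with $z=x-y$. By (18), $\Delta H=-y^2-x^2s+O(\varepsilon^5A^2)$, which gives $\kappa=3$.

**Method (7).** Here $\Delta x=-y$, $w=x-2y$, and
$$\lambda_k^\pm=1\pm w_k\big(2-1/\lambda_{k-1}^\pm\big),\qquad \lambda_{-1}^\pm=1.$$
We claim that $|\lambda^\pm_{k-1}-1|\le4\varepsilon_kA_k$ as long as $\varepsilon$ stays small. This holds at $k=0$. If it holds at $k$, then $\lambda_k^\pm=1\pm w_k+O(\varepsilon_k^2A_k^2)$. Hence $\log H$ and $\log d$ change by $O(\varepsilon_k^2A_k^2)$, and $\varepsilon$ and $A$ change by factors $1+O(\varepsilon_k^2)$. So $|\lambda_k^\pm-1|\le2\varepsilon_kA_k\le4\varepsilon_{k+1}A_{k+1}$, which proves the claim.

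For $k\ge1$, it follows that
$$2-1/\lambda^\pm_{k-1}=1\pm w_{k-1}+O(\varepsilon_k^2A_k^2)=1\pm x_k+O(\varepsilon_k^2A_k).$$
This gives (17) with $z=w$. By (18), $\Delta H=-3y^2+3x^2s+O(\varepsilon^5A^2)$, so again $\kappa=3$. The first step changes $H$ and $d$ only by factors $1+O(H_0)$, so we may apply Lemma 3 from $k=1$. ∎
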